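# When Kernel Energies Approximate MAML in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) adapts a network to each task by an inner loop of gradient steps. Zhou et al. (2021) replace this loop with an energy built from the neural tangent kernel (NTK). For ReLU networks with $L$ hidden layers and spectral norms at most $s$, they state that the replacement changes the expanded MAML objective by $O(1/L)$. We determine the worst-case order of this error. For fixed $s<1$ it is exponentially small in $L$, even at exponentially larger step sizes. For $s\ge1$ it can be of order one, so the stated bound fails, and no other energy built from the residuals and the NTK repairs it. Our main result removes this obstruction by adding Gaussian noise of relative size $\sigma$ to the biases. For arbitrary weights and inputs, the normalized NTK is then Lipschitz in expectation, uniformly over a ball of parameters. Its Lipschitz constant depends on depth and width only through $\sqrt{\log N}$, where $N$ is the number of neurons. For fixed $s>1$ and the original step size, it follows that kernel energies approximate both the expanded and the exact MAML objective within $O(s^{-L}\sqrt{\log N}/\sigma)$. The rate is optimal up to a factor $\sqrt{L\log N}$, and the approximation persists for exponentially many inner steps.

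## 1 Introduction

MAML (Finn et al., 2017) looks for an initialization that performs well after $k$ gradient steps on a new task. Differentiating through these steps is costly, and several methods avoid it (Nichol et al., 2018; Rajeswaran et al., 2019). Zhou et al. (2021) propose two such methods in the reproducing kernel Hilbert space (RKHS) of the NTK (Jacot et al., 2018). Meta-RKHS-I subtracts a squared gradient norm from the loss, and Meta-RKHS-II solves the linearized adaptation in closed form. Their main guarantee (their Theorems 3 and 4) compares the Meta-RKHS-I energy $\widetilde{\mathcal E}$ with the expanded MAML objective $\mathcal M_k$:

$$
|\mathcal M_k-\widetilde{\mathcal E}(k\alpha)|=O(1/L)\quad\text{whenever}\quad \alpha=O(\alpha_*),\qquad \alpha_*=\min\Big\{\tfrac1{Ls^L},L^{-\frac1{L+1}}\Big\}\min\{s^{-L},s\}. \tag{1}
$$

Here $\alpha$ is the inner step size, and $k$ and the residuals are treated as constants.

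A guarantee of this kind must hold at learned weights, and it must control the ReLU gates that switch during adaptation. Later comparisons of MAML and its variants with kernel methods concern wide, randomly initialized networks (Wang et al., 2021; 2022). Linearization bounds at arbitrary weights require a Lipschitz Jacobian (Chizat et al., 2019; Boix-Adserà & Littwin, 2023), and the latter paper leaves ReLU networks as an open direction.

Our contributions are the following.

- We find the worst-case order of the error in (1). This improves (1) exponentially for $s<1$ and disproves it for $s\ge1$.
- We prove that random bias offsets make the NTK of any ReLU network Lipschitz in expectation, with only a $\sqrt{\log N}$ dependence on its size.
- We deduce exponentially small errors for $s>1$, with a nearly matching lower bound. The upper bound covers the exact MAML objective, convolutional layers, the cross-entropy loss, and distinct support and query sets.

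## 2 Preliminaries

### 2.1 Networks

Norms are Euclidean for vectors and spectral for matrices. Let $\phi$ be the ReLU. For $\|x\|\le1$ set $a^0=x$ and

$$
z^h=W^ha^{h-1}+b^h,\qquad a^h=\phi(z^h)\quad(1\le h\le L),\qquad f_\vartheta(x)=W^{L+1}a^L\in\mathbb R^{d_y}.
$$

There are $N$ hidden neurons in total. The *offsets* $b^h$ are not trained. Zhou et al. treat the case $b^h=0$.

Each $W^h$ is a linear function of its own block $\vartheta^h$ of the parameter, with $\|W^h(v)\|\le\kappa_h\|v\|$ for all $v$. A fully connected layer has $\kappa_h=1$. A convolution with $q$ filter positions and zero or circular padding is a sum of $q$ channel matrices, each tensored with a partial shift. By Cauchy–Schwarz we may take $\kappa_h=\sqrt q$ for it.

Fix the meta-parameter $\theta$ and positive numbers $s_h\ge\|W^h(\theta^h)\|$. Put

$$
\Pi_h=s_1\cdots s_h,\qquad \Pi=\Pi_{L+1},\qquad \lambda_h=\kappa_h\Pi/s_h,\qquad \Lambda=\sum_{h=1}^{L+1}\lambda_h^2 .
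$$

A fully connected network with all $s_h=s$ has $\Pi=s^{L+1}$ and $\Lambda=(L+1)s^{2L}$. We write $J_\vartheta(x)$ for the parameter Jacobian computed by backpropagation with gates $D^h=\operatorname{diag}\mathbf 1\{z^h\ge0\}$. All gradients follow this convention.

### 2.2 Meta-Learning

A task $m$ consists of a support distribution $\mu_m$ and a query distribution $\nu_m$ on pairs $(x,y)$. Either may be empirical. The loss $\ell(u,y)$ has a 1-Lipschitz gradient in $u$, which includes the squared loss and softmax cross-entropy. Let $\mathcal L_m(f)=\int\ell(f(x),y)\,d\nu_m$. Losses are assumed integrable. The inner loop starts from $\theta_0=\theta$ and follows

$$
f_i=f_{\theta_i},\qquad r_i(x,y)=\nabla_u\ell(f_i(x),y),\qquad \theta_{i+1}=\theta_i-\alpha\int J_{\theta_i}^\top r_i\,d\mu_m .
$$

We call $r_i$ the residual. With $\beta_i=\alpha\langle\nabla\mathcal L_m(f_{\theta_i}),\nabla\mathcal L_m(f_\theta)\rangle$, define

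$$
\mathcal A_k=\mathbb E_m\mathcal L_m(f_k),\qquad
\mathcal M_k=\mathbb E_m\Big[\mathcal L_m(f_0)-\sum_{i<k}\beta_i\Big],\qquad
\widetilde{\mathcal E}(k\alpha)=\mathbb E_m[\mathcal L_m(f_0)-k\beta_0].
$$

The first is the exact MAML objective. The other two are the quantities in (1).

**Assumption 1.** At $\theta$, we have $\|a^h(x)\|\le2\Pi_h$ for all $h\le L$ and $\|x\|\le1$, and $\|r_0\|\le\rho$ on the data of every task.

The activation bound is automatic without offsets. The residual bound is also used by Zhou et al., and it always holds with $\rho=\sqrt2$ for cross-entropy. Our estimates depend on two numbers,

$$
\tau=k\alpha\Lambda,\qquad \delta=\rho\tau/\Pi .
$$

They measure the length of the adaptation and the relative movement of the weights. We fix an arbitrary $\tau_0\ge1$. Positive constants $c,C$ depend only on $\tau_0$ and $d_y$ unless stated otherwise.

### 2.3 The Neural Tangent Kernel

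The NTK is $\Theta(x,x')=J_\theta(x)J_\theta(x')^\top$. Let $(Kg)(x)=\int\Theta(x,x')g(x',y')\,d\mu_m$. Linearized training (Lee et al., 2019) is the recursion

$$
\bar f_0=f_0,\qquad \bar r_i=\nabla_u\ell(\bar f_i(x),y),\qquad \bar f_{i+1}=\bar f_i-\alpha K\bar r_i .
$$

Set $\bar\beta_i=\alpha\iint\bar r_i(x,y)^\top\Theta(x,x')r_0(x',y')\,d\nu_m\,d\nu_m$ and define the *kernel energies*

$$
\overline{\mathcal A}_k=\mathbb E_m\mathcal L_m(\bar f_k),\qquad
\overline{\mathcal M}_k=\mathbb E_m\Big[\mathcal L_m(f_0)-\sum_{i<k}\bar\beta_i\Big].
$$

Neither requires a parameter update. For the squared loss, $\bar r_i=(I-\alpha K)^ir_0$, and $\overline{\mathcal A}_k$ is the discrete-time form of Meta-RKHS-II. If also $\mu_m=\nu_m$, then

$$
\sum_{i<k}\bar\beta_i=\big\langle r_0,\,(I-(I-\alpha K)^k)r_0\big\rangle_{L^2(\mu_m)} .
$$

Meta-RKHS-I keeps only the term of this expression that is linear in $\alpha$.

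## 3 Approximating MAML in RKHS

We first treat arbitrary networks and then add random offsets. All proofs are in the Appendix.

### 3.1 Meta-RKHS-I at Arbitrary Weights

**Theorem 1.**

(a) *Under Assumption 1, if $\tau\le\tau_0$ and $\delta\le c$, then $|\mathcal M_k-\widetilde{\mathcal E}(k\alpha)|\le C\rho^2\tau$.*

*For the remaining parts, let $L\ge1$, $k\ge2$ and $s,\rho,\alpha>0$ satisfy $\tau,\delta\le c_0$, where $c_0$ is a small absolute constant. The networks are fully connected, have no offsets, and have all spectral norms equal to $s$. There is one task, with squared loss and $\mu=\nu$ a point mass of residual $\rho$.*

(b) *There are two such networks of width two, with the same NTK, whose values of $\mathcal M_k$ differ by at least $\rho^2\tau/8$. Hence every energy determined by the residuals and the NTK has error at least $\rho^2\tau/16$ on one of them.*

(c) *There is such a network of width one, in which no gate switches, with $\mathcal M_k-\widetilde{\mathcal E}(k\alpha)\ge c\rho^2\tau^2$.*

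**Comparison with the $O(1/L)$ bound.** For $s\ge1$ we have $\alpha_*=1/(Ls^{2L})$. At any small constant multiple of this step size, $\tau$ is of constant order, so (b) and (c) each contradict (1). The network in (c) is also a convolutional network on one pixel, so the convolutional version of (1) fails as well.

The two examples correspond to two gaps in Appendix D of Zhou et al. Their induction over layers absorbs a new term of the same order at each of $L$ layers, and their backward estimate does not control switching gates. Part (c) shows that the energy has to change. Part (b) shows that a further hypothesis is also needed.

### 3.2 Stability of the NTK under Random Offsets

Let the offsets be

$$
b^h=b_0^h+\sigma\Pi_h\xi^h,\qquad \xi=(\xi^1,\dots,\xi^L)\sim\mathcal N(0,I_N).
$$

The weights, the vectors $b_0^h$ and the input distributions are arbitrary, but are fixed before $\xi$ is drawn. A single draw serves all inputs, tasks and steps. Labels may depend on $\xi$.

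Let $\Omega_0$ be the event that the activation bound of Assumption 1 holds, and let $\Omega\subseteq\Omega_0$ be the event that the whole assumption holds. Define

$$
\Gamma=1+\frac{\sqrt{\log(eN)}}{\sigma},\qquad
\mathcal B(\gamma)=\Big\{\vartheta:\ \sum_{h=1}^{L+1}\frac{\|W^h(\vartheta^h)-W^h(\theta^h)\|}{s_h}\le\gamma\Big\}.
$$

**Theorem 2.** *For $0<\gamma\le1$ and inputs $x,x'$, let*

$$
\Delta_\gamma(x,x')=\frac1\Lambda\sup_{\vartheta,\vartheta'\in\mathcal B(\gamma)}\big\|J_\vartheta(x)J_{\vartheta'}(x')^\top-\Theta(x,x')\big\| .
$$

*Then $\mathbb E_\xi[\mathbf 1_{\Omega_0}\Delta_\gamma(x,x')]\le C\gamma\Gamma$.*

The supremum is inside the expectation, so the theorem applies to trajectories that depend on $\xi$.

The proof compares every reachable gate pattern with one pattern, in which all gates near their threshold are open. The discrepancy is bounded by the squared mass that a propagated vector places on those gates. Gaussian smoothing compares this mass with the mass removed by closed gates. The removed mass is at most one over all layers together, which explains the absence of a factor $L$ or $N$.

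**On the event $\Omega$.** Suppose $b_0^h=0$ and $\sigma\le1/(2\sqrt{LN})$. Since $\|a^h\|\le\Pi_h(1+\sigma\sqrt L\|\xi\|)$, Gaussian concentration gives

$$
\mathbb P(\Omega_0^c)\le e^{-1/(8L\sigma^2)}\le e^{-N/2}.
$$

For cross-entropy, $\Omega=\Omega_0$. For the squared loss, $\rho$ must bound the residuals of the *perturbed* network. This can be arranged by centering, as in Chizat et al. (2019): add to the output the frozen difference between the unperturbed and perturbed functions at $\theta$. Centering is a change of labels, so it is allowed. It leaves the meta-function and its residuals exactly as they were.

**Connection with earlier work.** Allen-Zhu et al. (2019) prove gradient stability for wide Gaussian networks, with the cube root of the radius and a polynomial factor in the depth. A recent preprint (arXiv:2612.17802) obtains a quadratic remainder for a population risk near initialization, using randomness of the inputs. These results exploit the initialization and are not implied by Theorem 2, which concerns arbitrary weights and inputs.

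Random biases were used to study activation boundaries by Hanin & Rolnick (2019) and Patel & Montúfar (2025). The boundary estimates of Hanin & Rolnick grow linearly in $N$. Our Lemma 9 adapts the noncommutative union bounds of Sen (2012) and Gao (2015); see also O'Donnell & Venkateswaran (2021). Lemma 10 is a weighted, multilayer analogue of Nazarov's bound on the Gaussian surface area of a polytope (see Klivans et al., 2008). We prove both lemmas in full.

### 3.3 Kernel Energies under Random Offsets

The next theorem is our replacement for (1).

**Theorem 3.** *If $\tau\le\tau_0$ and $\delta\le c$, then*

$$
\mathbb E_\xi\Big[\mathbf 1_\Omega\big(|\mathcal M_k-\overline{\mathcal M}_k|+|\mathcal A_k-\overline{\mathcal A}_k|\big)\Big]\le C\rho^2\tau\min\{1,\delta\Gamma\}, \tag{2}
$$

$$
\mathbb E_\xi\big[\mathbf 1_\Omega|\mathcal M_k-\widetilde{\mathcal E}(k\alpha)|\big]\le C\rho^2\tau(\tau+\delta\Gamma). \tag{3}
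$$

*If $\mu_m=\nu_m$ for every task, (3) also holds with $\mathcal A_k$ in place of $\mathcal M_k$.*

For the squared loss, the restriction on $\tau$ can be removed at polynomial cost. No lower bound on the spectrum of the NTK is needed.

**Theorem 4.** *Consider one task with the squared loss. Suppose $\alpha\Lambda\le1/2$ and $\delta\le1/12$, and let $0<\eta\le1$. Outside an event of probability at most $\mathbb P(\Omega^c)+C\tau(1+\tau)^3\delta\Gamma/\eta$,*

$$
\sum_{i<k}|\beta_i-\bar\beta_i|+|\mathcal L_m(f_k)-\mathcal L_m(\bar f_k)|\le\eta\rho^2 .
$$

The bound (2) cannot be improved by more than a factor of order $\sqrt{L\log(eN)}$.

**Theorem 5.** *Let $L\ge1$, $k\ge2$ and $s,\rho,\alpha>0$ satisfy $\tau,\delta\le c_0$, and let $0<\sigma\le1/(12\sqrt L)$. There are a network of width one with all weights equal to $s$, offsets $b_0^h$, and a one-point task with squared loss such that*

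$$
\mathbb E_\xi\big[\mathbf 1_\Omega|\mathcal M_k-\overline{\mathcal M}_k|\big]\ge c\rho^2\tau\min\Big\{1,\frac{\delta}{\sigma\sqrt L}\Big\}.
$$

### 3.4 Dependence on Depth

**Corollary 6.** *Let all $s_h=s$. Treat $s$, $\rho$ and $\max_h\kappa_h$ as constants, on which $c$ may now depend, and let $L\to\infty$. In parts 1 and 2 suppose that Assumption 1 holds.*

1. *Let $s<1$. For fixed $k$ and $\alpha=O(\alpha_*)$, the error in (1) is $O(Ls^{2L})$. It is $O(s^L)$ throughout the exponentially larger range $k\alpha\le cs^{-L}/L$.*
2. *Let $s\ge1$, $k\ge2$ and $k\alpha\le c\alpha_*$. The worst-case error in (1) over fully connected networks has exact order $k\alpha/\alpha_*$. It is $O(1/L)$ if and only if $k\alpha=O(\alpha_*/L)$.*
3. *Let $s>1$, with random offsets. For $k\alpha=O(\alpha_*)$, the left side of (2) is $O(\Gamma s^{-L})$. If $\Gamma\le s^L$ and $k\alpha=O(\alpha_*/\sqrt L)$, the left side of (3) is $O(1/L)$.*
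4. *Let $s>1$, with random offsets and one squared-loss task. For $\alpha\le c\alpha_*$ and $k\le s^{L/6}$, the error in Theorem 4 is $O(1/L)$ outside an event of probability $\mathbb P(\Omega^c)+O(L\Gamma s^{-L/6})$.*

The bounds in parts 3 and 4 involving $\Gamma$ are exponentially small when $N$ and $1/\sigma$ grow subexponentially in $L$. To obtain only $O(1/L)$ in (2), exponentially small noise $\sigma=Ls^{-L}\sqrt{\log(eN)}$ is enough. The value $s=1$ is a true exception. There, Theorem 5 gives an error of order one when $k\alpha$ is a small constant multiple of $\alpha_*$.

## 4 Conclusion

We have found the worst-case error of Meta-RKHS-I and shown that random offsets make kernel energies exponentially accurate in depth for $s>1$. The noise is measured against the bounds $\Pi_h$, which can be much larger than the actual activations. The guarantees compare objective values at a meta-parameter chosen before the noise is drawn, and they do not address meta-gradients. Closing the factor $\sqrt{L\log N}$ between Theorems 3 and 5 remains open.

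## Appendix A. Deterministic Estimates

We drop the task index and write $\|\cdot\|_\infty$ for the supremum over the data of the task. Hats denote normalized quantities: $\hat W^h=W^h/s_h$, $\hat z^h=z^h/\Pi_h$ and $\hat a^h=a^h/\Pi_h$. The $l$-th block of the Jacobian is $\lambda_lB^l_\vartheta V^l_\vartheta$, where

$$
B^l=\hat W^{L+1}D^L\cdots\hat W^{l+1}D^l,\qquad B^{L+1}=I,\qquad V^lv=\kappa_l^{-1}W^l(v)\hat a^{l-1}.
$$

Let $\widetilde B^l_\vartheta$ be the same product as $B^l$, formed with the weights of $\theta$ and the gates of $\vartheta$. It is a contraction.

**Lemma 7.** *Suppose the activation bound holds, and let $\vartheta\in\mathcal B(\gamma)$ with $\gamma\le1$. Then*

$$
\|\hat z^h_\vartheta-\hat z^h_\theta\|\le4\gamma,\qquad \|V^l_\theta\|\le2,\qquad
\|B^l_\vartheta V^l_\vartheta-\widetilde B^l_\vartheta V^l_\theta\|\le4\gamma .
$$

*In particular $\|B^l_\vartheta V^l_\vartheta\|\le6$, $\|J_\vartheta\|\le6\sqrt\Lambda$ and $\|J_\theta\|\le2\sqrt\Lambda$.*

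*Proof.* Put $\gamma_h=\|\hat W^h_\vartheta-\hat W^h_\theta\|$ and $d_h=\|\hat z^h_\vartheta-\hat z^h_\theta\|$, with $d_0=0$. Then $d_h\le(1+\gamma_h)d_{h-1}+2\gamma_h$. Hence

$$
d_h\le2\prod_{j\le h}(1+\gamma_j)-2\le2(e^\gamma-1)\le4\gamma .
$$

Let $p=\prod_{h<l}(1+\gamma_h)$ and $p'=\prod_{h>l}(1+\gamma_h)$. We have $\|V^l_\theta\|\le\|\hat a^{l-1}_\theta\|\le2$ and $\|V^l_\vartheta-V^l_\theta\|\le d_{l-1}\le2(p-1)$. Expanding the product gives $\|B^l_\vartheta-\widetilde B^l_\vartheta\|\le p'-1$. The last difference in the lemma is therefore at most $2p(p'-1)+2(p-1)=2(pp'-1)\le4\gamma$. ∎

If $\theta_i\in\mathcal B(1)$, Lemma 7 and the identity $\kappa_h/s_h=\lambda_h/\Pi$ give

$$
\sum_h\|\hat W^h_{\theta_{i+1}}-\hat W^h_{\theta_i}\|\le\frac{6\alpha\Lambda}{\Pi}\|r_i\|_{L^1(\mu)} . \tag{4}
$$

For a Lipschitz function $z(t)$, we have $(\phi\circ z)'=\mathbf 1\{z\ge0\}z'$ almost everywhere, because $z'=0$ almost everywhere on $\{z=0\}$. Backpropagation therefore gives the correct derivative at almost every point of a segment. It follows that

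$$
f_{i+1}=f_i-\alpha K_ir_i, \tag{5}
$$

where $K_i$ integrates against $\mu$ with kernel $\int_0^1J_{\theta_i+t(\theta_{i+1}-\theta_i)}(x)J_{\theta_i}(x')^\top dt$. If $\theta_i,\theta_{i+1}\in\mathcal B(\gamma)$ with $\gamma\le1$, convexity of the ball shows that this kernel has norm at most $36\Lambda$ and lies within $\Lambda\Delta_\gamma(x,x')$ of $\Theta(x,x')$.

**Lemma 8.** *Suppose Assumption 1 holds, $\tau\le\tau_0$, and $\gamma:=6e^{36\tau_0}\delta\le1$. For all $i\le k$, we have $\theta_i\in\mathcal B(\gamma)$ and*

$$
\|r_i\|_\infty,\ \|\bar r_i\|_\infty\le C\rho,\qquad
\|f_i-f_0\|_\infty,\ \|\bar f_i-f_0\|_\infty\le C\rho\tau .
$$

*Proof.* Suppose that $\theta_i\in\mathcal B(\gamma)$ and $\|r_i\|_\infty\le\rho(1+36\alpha\Lambda)^i$ for all $i\le n$, where $n<k$. Summing (4) gives $\theta_{n+1}\in\mathcal B(\gamma)$. Then (5) gives $\|f_{n+1}-f_n\|_\infty\le36\alpha\Lambda\|r_n\|_\infty$. The loss gradient is 1-Lipschitz, so the induction continues. Summing the increments bounds $f_i-f_0$. The argument for $\bar f_i$ is the same, using $\|\Theta\|\le4\Lambda$. ∎

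## Appendix B. Proof of Theorem 1

**Part (a).** Lemmas 7 and 8 give $|\beta_i|\le C\alpha\Lambda\rho^2$. Sum over $i$ and average over tasks.

In the examples below, the label is $y=f_\theta(x)-\rho$. Apply Lemma 8 with $\tau_0=1$. By choosing $c_0$ small, we make $\gamma$ and $|r_i/\rho-1|$ smaller than any required absolute constant.

**Part (b).** Let $x=(1,1)^\top/\sqrt2$, and let $v$ be a unit vector with $\langle v,x\rangle=\epsilon>0$. Take

$$
W^h=sI_2\quad(h<L),\qquad W^L=sv^\top,\qquad W^{L+1}=\pm s .
$$

Changing the sign negates the first $L$ Jacobian blocks and preserves the last. The two networks thus have the same NTK, and $\Theta(x,x)=(L+\epsilon^2)s^{2L}\ge\Lambda/2$. In particular $k\beta_0\ge\rho^2\tau/2$.

By Lemma 7, all gates below layer $L$ stay open on $\mathcal B(\gamma)$. At $\theta$, each of the $L$ blocks of $\nabla z^L$ has norm $s^{L-1}$. Lemma 7, applied to the network with output $z^L$, shows that each block changes by at most $4\gamma s^{L-1}$ on the ball. Hence

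$$
\langle\nabla z^L(\vartheta),\nabla z^L(\vartheta')\rangle\ge\tfrac12Ls^{2L-2}\qquad\text{for }\vartheta,\vartheta'\in\mathcal B(\gamma).
$$

While $z^L\ge0$, a step moves the first $L$ blocks by $-\alpha r_iW^{L+1}\nabla z^L(\theta_i)$. Here $r_i\ge\rho/2$, and $W^{L+1}$ keeps its sign and has magnitude at least $s/2$. So $z^L$ moves by at least $\alpha\rho Ls^{2L-1}/8$, downward for the sign $+$ and upward for the sign $-$. Choose $\epsilon$ so that the initial value $z^L=s^L\epsilon$ is smaller than this amount.

For the sign $+$, the first step closes the last gate and the Jacobian vanishes from then on. Thus $\sum_i\beta_i=\beta_0\le k\beta_0/2$.

For the sign $-$, no gate switches. Lemma 7 gives $J_{\theta_i}J_\theta^\top\ge\Theta(x,x)-8\gamma\Lambda$, and so $\beta_i\ge3\beta_0/4$ for all $i$.

Both initial losses equal $\rho^2/2$. The two values of $\mathcal M_k$ therefore differ by at least $k\beta_0/4\ge\rho^2\tau/8$.

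**A scalar chain.** The following facts serve for part (c) and for Theorem 5. Take width one, $x=1$ and $W^h=sw_h$, with all $w_h=1$ initially. Allow any offsets for which, initially, $\hat z^h\in[1/2,3/2]$ for $h<L$ and $\hat z^L\in(0,3/2]$.

On $\mathcal B(\gamma)$ we have $\hat a^h\ge1/4$ for $h<L$, and every product of distinct $w_h$ is at least $1/2$. For $h\le L$ it follows that

$$
\frac{\partial\hat z^L}{\partial w_h}\ge\frac18,\qquad
\frac{\partial f}{\partial W^h}=s^L\,\mathbf 1\{\hat z^L\ge0\}\,\hat a^{h-1}\prod_{l>h}w_l .
$$

Also $\partial f/\partial W^{L+1}=s^L\hat a^L$. All Jacobian entries are nonnegative and nondecreasing in the weights. Since $r_i\ge\rho/2$, the weights, the Jacobian entries and the residual are nonincreasing along the trajectory. Initially $\Theta(x,x)\ge Ls^{2L}/4\ge\Lambda/8$. Therefore

$$
0\le\beta_i\le\beta_0r_i/\rho\le\beta_0,\qquad k\beta_0\ge\rho^2\tau/8 . \tag{6}
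$$

While $\hat z^L\ge0$, a step lowers each $w_h$ with $h\le L$ by at least $\alpha\rho s^{L-1}/16$. It therefore lowers $\hat z^L$ by at least

$$
L\alpha\rho s^{L-1}/128\ge\delta/(256k). \tag{7}
$$

**Part (c).** Use the chain without offsets. All $\hat z^h$ start at 1, and by Lemma 7 no gate switches. Since $f=\Pi w_{L+1}\hat z^L$, (7) gives $\rho-r_i\ge\Pi\delta i/(256k)=\rho\tau i/(256k)$. By (6),

$$
\mathcal M_k-\widetilde{\mathcal E}(k\alpha)=\sum_{i<k}(\beta_0-\beta_i)\ge\frac{(k-1)\beta_0\tau}{512}\ge\frac{\rho^2\tau^2}{8192}.\qquad∎
$$

## Appendix C. Proof of Theorem 2

The first lemma bounds the effect of closing gates in a product of contractions.

**Lemma 9.** *Let $A_0,\dots,A_n$ be contractions. Let $P_i,D_i,Q_i$ be diagonal $0/1$ matrices with $0\le P_i-D_i\le Q_i$. Write $T(D)=A_nD_nA_{n-1}\cdots A_1D_1A_0$. Given vectors $v,w$, define*

$$
v_1=A_0v,\quad v_{i+1}=A_iP_iv_i,\qquad w_n=A_n^\top w,\quad w_{i-1}=A_{i-1}^\top P_iw_i .
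$$

*Then*

$$
|w^\top(T(P)-T(D))v|\le\sum_{i=1}^n\|Q_iv_i\|^2+\sum_{i=1}^n\|Q_iw_i\|^2 .
$$

*Proof.* Put $F_i=P_i-D_i$, a projection orthogonal to $D_i$. Define $v_i'$ in the same way as $v_i$, with $D$ in place of $P$, and let $e_i=v_i-v_i'$. Then $e_1=0$ and $e_{i+1}=A_i(D_ie_i+F_iv_i)$. Orthogonality gives

$$
\|e_{i+1}\|^2\le\|D_ie_i\|^2+\|F_iv_i\|^2\le\|e_i\|^2-\|F_ie_i\|^2+\|F_iv_i\|^2 .
$$

Summing yields $\sum\|F_ie_i\|^2\le\sum\|F_iv_i\|^2$, and hence $\sum\|F_iv_i'\|^2\le4\sum\|F_iv_i\|^2$.

Telescoping the two products gives $w^\top(T(P)-T(D))v=\sum_iw_i^\top F_iv_i'$. By Cauchy–Schwarz, its absolute value is at most $2(\sum\|F_iw_i\|^2)^{1/2}(\sum\|F_iv_i\|^2)^{1/2}$. Finish with $2ab\le a^2+b^2$ and $F_i\le Q_i$. ∎

In the next lemma, all weights and preactivations are those of $\theta$. For $t>0$ define

$$
P^h(x)=\operatorname{diag}\mathbf 1\{\hat z^h(x)\ge-t\},\qquad Q^h(x)=\operatorname{diag}\mathbf 1\{|\hat z^h(x)|\le t\}.
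$$

**Lemma 10.** *Fix inputs $x,x'$, a layer $l\le L$ and a unit vector $v\in\mathbb R^{d_y}$. Let $G$ be a contraction depending measurably on $\xi^1,\dots,\xi^{l-1}$ only. Propagate $v$ backward at $x'$ and then forward at $x$:*

$$
u^L=(\hat W^{L+1})^\top v,\qquad u^{h-1}=(\hat W^h)^\top P^h(x')u^h,
$$

$$
v^l=GP^l(x')u^l,\qquad v^{h+1}=\hat W^{h+1}P^h(x)v^h .
$$

*Let $\mathcal X=\sum_{h=l}^L\big(\|Q^h(x')u^h\|^2+\|Q^h(x)v^h\|^2\big)$. If $24t\sqrt{\log(eN)}\le\sigma$, then*

$$
\mathbb E\mathcal X\le48\,t\sqrt{\log(eN)}/\sigma .
$$

*Proof.* For a neuron $n=(h,j)$ with $l\le h\le L$, put

$$
X'_n=(u^h_j)^2\mathbf 1\{|\hat z^h_j(x')|\le t\},\qquad Y'_n=(u^h_j)^2\mathbf 1\{\hat z^h_j(x')<-t\},
$$

$$
X_n=(v^h_j)^2\mathbf 1\{|\hat z^h_j(x)|\le t\},\qquad Y_n=(v^h_j)^2\mathbf 1\{\hat z^h_j(x)<-t\}.
$$

Let $H_n$ be the sum of these four terms. All propagated vectors have norm at most one, so $H_n\le2$. The terms $Y'_n$ and $Y_n$ are exactly the squared masses removed by the projections. Every other factor is a contraction, so $\sum_n(Y_n+Y'_n)\le1$. Thus

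$$
\sum_nH_n\le\mathcal X+1 . \tag{8}
$$

*Change of variables.* Use $Z^h=\hat z^h(x')$ as coordinates in place of $\xi$. The inverse map is

$$
\xi^h=\sigma^{-1}\big(Z^h-\hat W^h\phi(Z^{h-1})-b_0^h/\Pi_h\big),
$$

with $\phi(Z^0)$ read as $x'$. This is a triangular bijection with constant Jacobian determinant. So $Z$ has density $\pi(Z)\propto\exp(-\|\xi(Z)\|^2/2)$.

Fix $n=(h,j)$ and freeze every coordinate except $\zeta=Z^h_j$. As a function of $\zeta$, the density is locally Lipschitz and vanishes at $-\infty$. Almost everywhere,

$$
|\partial_\zeta\pi|\le\pi S_n/\sigma,\qquad S_n=|\xi^h_j|+\big|\big((\hat W^{h+1})^\top\xi^{h+1}\big)_j\big|, \tag{9}
$$

where the second term is omitted for $h=L$.

*Dependence on $\zeta$.* We use three facts.

- The vector $u^h$ depends only on $Z^{h+1},\dots,Z^L$, so it is constant.
- The difference $\hat z^h_j(x)-\zeta$ depends only on earlier layers, so it is constant.
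- We have $v^h=MP^h(x')u^h$, where $M$ is a contraction depending only on $Z^1,\dots,Z^{h-1}$. Indeed $M=G$ for $h=l$, and otherwise $M$ is a product of $G$, weights, and gates of layers below $h$.

The third fact gives

$$
v^h_j(\zeta)=\text{const}+M_{jj}u^h_j\mathbf 1\{\zeta\ge-t\}.
$$

Let $\zeta'\le\zeta$. If $X'_n(\zeta)\ne0$, then $\zeta'\le t$, so $X'_n(\zeta)=X'_n(\zeta')+Y'_n(\zeta')$. If $X_n(\zeta)\ne0$, then $\hat z^h_j(x)\le t$ at $\zeta'$, so $v^h_j(\zeta')^2=X_n(\zeta')+Y_n(\zeta')$. Moreover $|v^h_j(\zeta)-v^h_j(\zeta')|^2\le Y'_n(\zeta')$. In all cases,

$$
X'_n(\zeta)\le H_n(\zeta'),\qquad X_n(\zeta)\le2H_n(\zeta')\qquad(\zeta'\le\zeta).
$$

Combine these inequalities with $\pi(\zeta)\le\int_{-\infty}^\zeta|\partial\pi(\zeta')|\,d\zeta'$. They give $X_n'\pi\le\int H_n|\partial\pi|$ and $X_n\pi\le2\int H_n|\partial\pi|$ pointwise. Each of $X_n$ and $X'_n$ vanishes outside an interval of length $2t$. Integrating over $\zeta$ and then over the frozen coordinates, and using (9), we obtain

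$$
\mathbb E(X_n+X'_n)\le\frac{6t}{\sigma}\mathbb E[H_nS_n]. \tag{10}
$$

*Summation over neurons.* The variable $S_n$ is the maximum of at most four centered Gaussians, each of variance at most 2. Hence $\mathbb P(S_n>u)\le2e^{-u^2/4}$. With $R=2\sqrt{\log(eN)}\ge2$,

$$
\mathbb E(S_n-R)_+\le\frac4Re^{-R^2/4}\le\frac1N,\qquad\text{so}\qquad \mathbb E[H_nS_n]\le R\,\mathbb EH_n+\frac2N .
$$

Summing (10) and applying (8) gives

$$
\mathbb E\mathcal X\le\frac{6t}\sigma\big(R(\mathbb E\mathcal X+1)+2\big)\le\frac{6tR}\sigma(\mathbb E\mathcal X+2).
$$

Since $\mathcal X\le2L$ and $6tR/\sigma\le1/2$, rearranging proves the lemma. ∎

**Proof of the theorem.** The function $\Delta_\gamma$ is semialgebraic in $(\xi,x,x')$, hence measurable. On $\Omega_0$ it is at most 40 by Lemma 7. Put $t=4\gamma$. We may assume that $24t\sqrt{\log(eN)}\le\sigma$, since otherwise the bound 40 proves the claim.

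Work on $\Omega_0$ and take $\vartheta,\vartheta'\in\mathcal B(\gamma)$. The product $J_\vartheta(x)J_{\vartheta'}(x')^\top$ is a sum over layers $l$ with weights $\lambda_l^2$. By Lemma 7, its $l$-th term is within $32\gamma$ of $4T_l(\vartheta,\vartheta')$, where

$$
T_l(\vartheta,\vartheta')=\widetilde B^l_\vartheta(x)\,G_l\,\widetilde B^l_{\vartheta'}(x')^\top,\qquad G_l=\tfrac14V^l_\theta(x)V^l_\theta(x')^\top .
$$

Also $\Theta(x,x')=4\sum_l\lambda_l^2T_l(\theta,\theta)$, and $T_{L+1}$ is constant.

The matrix $G_l$ depends only on $\xi^1,\dots,\xi^{l-1}$, and it is a contraction on $\Omega_0$. Redefine it as zero whenever its norm exceeds one. This preserves both properties and makes Lemma 10 applicable.

Let $T_l^+$ be $T_l$ with every gate replaced by the corresponding $P^h$. Preactivations move by at most $t$, so at both inputs and throughout the ball,

$$
0\le P^h-D^h\le Q^h .
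$$

Apply Lemma 9 to the whole product $T_l$, for $l\le L$. The $(a,b)$ entry of $T_l(\vartheta,\vartheta')-T_l^+$ is at most $\mathcal X_{l,b}+\mathcal X'_{l,a}$ in absolute value. Here $\mathcal X_{l,b}$ is the variable of Lemma 10 for $(x,x',G_l)$ and the $b$-th basis vector. The variable $\mathcal X'_{l,a}$ is the one for $(x',x,G_l^\top)$ and the $a$-th basis vector.

Neither variable depends on $\vartheta$ or $\vartheta'$. Using the same estimate at $(\theta,\theta)$, we conclude that on $\Omega_0$

$$
\Delta_\gamma(x,x')\le32\gamma+8\sum_{l\le L}\frac{\lambda_l^2}\Lambda\sum_{a,b=1}^{d_y}(\mathcal X_{l,b}+\mathcal X'_{l,a}).
$$

The weights $\lambda_l^2/\Lambda$ sum to at most one. Taking expectations and applying Lemma 10 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Fix a task and take $\gamma$ from Lemma 8. Put $\omega=\mu+\nu$, write $\|\cdot\|_1$ for the norm of $L^1(\omega)$, and let

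$$
\varepsilon=\iint\Delta_\gamma(x,x')\,d\omega\,d\omega .
$$

This quantity does not involve the labels. Theorem 2, the bound $\Delta_\gamma\le40$ and Fubini's theorem give

$$
\mathbb E_\xi[\mathbf 1_\Omega\varepsilon]\le C\min\{1,\gamma\Gamma\}. \tag{11}
$$

Work on $\Omega$, and let $e_i=f_i-\bar f_i$. By (5),

$$
e_{i+1}=e_i-\alpha K(r_i-\bar r_i)-\alpha(K_i-K)r_i . \tag{12}
$$

We have $\|r_i-\bar r_i\|\le\|e_i\|$ pointwise and $\|(K_i-K)r_i\|_1\le\Lambda\varepsilon\|r_i\|_\infty$. Since $\omega$ has mass 2,

$$
\|e_{i+1}\|_1\le(1+8\alpha\Lambda)\|e_i\|_1+C\alpha\Lambda\rho\varepsilon .
$$

It follows that $\|e_i\|_1\le C\rho\tau\varepsilon$ for all $i\le k$.

Next, $\beta_i=\alpha\iint r_i^\top J_{\theta_i}(x)J_\theta(x')^\top r_0\,d\nu\,d\nu$. Comparing with $\bar\beta_i$ gives

$$
|\beta_i-\bar\beta_i|\le\alpha\Lambda\rho\big(\varepsilon\|r_i\|_\infty+4\|e_i\|_1\big). \tag{13}
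$$

Hence $\sum_i|\beta_i-\bar\beta_i|\le C\rho^2\tau\varepsilon$. By Lemma 8, the loss gradient is at most $C\rho$ on the segment between $f_k$ and $\bar f_k$. So

$$
|\mathcal L(f_k)-\mathcal L(\bar f_k)|\le C\rho\|e_k\|_1\le C\rho^2\tau\varepsilon .
$$

Average over tasks and apply (11), with $\gamma=C\delta$. This proves (2).

Lemma 8 also gives $|\bar\beta_i-\beta_0|\le4\alpha\Lambda\rho\|\bar f_i-f_0\|_\infty\le C\alpha\Lambda\rho^2\tau$. Thus $|\overline{\mathcal M}_k-\widetilde{\mathcal E}(k\alpha)|\le C\rho^2\tau^2$ on $\Omega$, which proves (3).

Finally, if $\mu=\nu$, symmetry of the kernel gives $\int r_0^\top(\bar f_k-f_0)\,d\nu=-\sum_i\bar\beta_i$. Taylor's inequality for $\ell$ bounds the remainder by $\frac12\|\bar f_k-f_0\|_\infty^2$. Therefore $|\overline{\mathcal A}_k-\overline{\mathcal M}_k|\le C\rho^2\tau^2$ on $\Omega$, and the last assertion follows. ∎

## Appendix E. Proof of Theorem 4

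Use the notation of Appendix D with $\gamma=12\delta$, and work on $\Omega$. Write $K=JJ^*$, where $J=J_\theta$ and $J^*g=\int J_\theta^\top g\,d\mu$. Since $\alpha\|J^*J\|\le4\alpha\Lambda\le2$, the matrix $I-\alpha J^*J$ is a contraction, and so is $I-\alpha K$ on $L^2(\mu)$. In particular,

$$
\|\bar r_i\|_{L^1(\mu)}\le\rho,\qquad \|\bar r_i\|_\infty\le\rho(1+4\tau)\qquad(i\le k).
$$

The identity

$$
(I-\alpha K)^n=I-\alpha J\sum_{i<n}(I-\alpha J^*J)^iJ^*
$$

shows that $(I-\alpha K)^n$ has norm at most $1+8\tau$ on $L^1(\omega)$ for $n\le k$.

Suppose that $576\tau(1+\tau)^2\varepsilon\le1$. We show by induction that $\|r_n\|_{L^1(\mu)}\le2\rho$ for $n\le k$. Assume this for all indices below $n$. Then (4) gives $\theta_0,\dots,\theta_n\in\mathcal B(\gamma)$, and (5) gives $\|r_i\|_\infty\le\rho(1+72\tau)$ for $i\le n$. For the squared loss, $r_i-\bar r_i=e_i$. Solving (12) therefore yields

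$$
\|e_n\|_1\le(1+8\tau)\,\tau\varepsilon\,\rho(1+72\tau)\le576\rho\tau(1+\tau)^2\varepsilon\le\rho .
$$

This closes the induction.

Now use (13) together with $|\mathcal L(f_k)-\mathcal L(\bar f_k)|\le\|e_k\|_1\max\{\|r_k\|_\infty,\|\bar r_k\|_\infty\}$. The error in the theorem is at most $C_1\rho^2\tau(1+\tau)^3\varepsilon$, for an absolute constant $C_1\ge576$.

Consequently, if $C_1\tau(1+\tau)^3\varepsilon\le\eta$, then the supposition above holds and the error is at most $\eta\rho^2$. Markov's inequality and (11) give the stated probability. ∎

## Appendix F. Proof of Theorem 5

Use the scalar chain of Appendix B, with $b_0^L=-\Pi_L$, all other $b_0^h=0$, and label $y=f_\theta(1)-\rho$. Put $S_h=\sigma\sum_{l\le h}\xi^l$, and consider the event

$$
E=\Big\{0<S_L<\frac\delta{1024}\Big\}\cap\Big\{\max_{h\le L}\big|S_h-\tfrac hLS_L\big|\le\tfrac14\Big\}.
$$

The two conditions are independent, since a Gaussian bridge is independent of its endpoint. By Kolmogorov's inequality, the second fails with probability at most

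$$
\mathbb P\big(\max_h|S_h|>1/8\big)\le64\sigma^2L\le1/2 .
$$

As $S_L\sim\mathcal N(0,\sigma^2L)$, we obtain $\mathbb P(E)\ge c\min\{1,\delta/(\sigma\sqrt L)\}$.

On $E$ we have $\hat z^h=1+S_h\in[1/2,3/2]$ for $h<L$, and $\hat z^L=S_L$. The activations are nondecreasing in the input, so $E\subseteq\Omega$. The estimates (6) and (7) apply.

Since $\lfloor k/2\rfloor\ge k/3$, (7) shows that the last gate is closed after at most $\lfloor k/2\rfloor$ steps. The Jacobian is zero from then on, so $\sum_i\beta_i\le k\beta_0/2$. On the other hand,

$$
\bar\beta_i=\beta_0\big(1-\alpha\Theta(1,1)\big)^i\ge\beta_0(1-4\tau)\ge\tfrac34\beta_0 .
$$

Thus $\mathcal M_k-\overline{\mathcal M}_k\ge k\beta_0/4\ge\rho^2\tau/32$ on $E$. ∎

## Appendix G. Proof of Corollary 6

We have $\tau=O(k\alpha Ls^{2L})$ and $\delta=O(k\alpha Ls^L)$. For fully connected networks these orders are exact.

If $s<1$, then $\alpha_*\le1$, so Theorem 1(a) gives the first claim of part 1. If $k\alpha\le cs^{-L}/L$, then $\delta$ is small and $\tau=O(s^L)$, which gives the second.

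If $s\ge1$, then $\tau=O(k\alpha/\alpha_*)$ and $\delta=\rho\tau s^{-L-1}$. Part 2 follows from Theorem 1(a) and (b), and part 3 follows from Theorem 3.

In part 4 we have $\alpha\Lambda\le1/2$, $\tau\le k$ and $\delta=O(ks^{-L})$. Theorem 4 with $\eta=1/L$ gives an exceptional probability of $\mathbb P(\Omega^c)+O(k^5L\Gamma s^{-L})$, and $k^5\le s^{5L/6}$. ∎
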